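# Asymptotic Mode Locking of Optimal Transport Class Proportions: Smooth Classes on the Torus in Dimension Seven and Higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under target shift, the class proportions of an unlabeled sample can be estimated by reweighting the classes of labeled source samples so as to minimize their quadratic transport cost to the target. We ask whether this estimate follows small changes of the true proportions, and show that it does not. We consider smooth, positive, linearly independent class densities on the flat torus of dimension $d\ge7$, sample sizes proportional to $n$, and zero or negligible entropic regularization. Take any interior vector of proportions that gives rational importance weights to the classes of a source. Next to it lies a ball of true proportions, of radius of order $n^{-2/d}$, on which the estimate equals that vector up to $o_P(n^{-2/d})$. For one source of the same size as the target, no regularization and sufficiently overlapping classes, the locking is exact: with high probability the estimate equals the source frequencies, for shifts much larger than $n^{-1/2}$.

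## 1 INTRODUCTION

In domain adaptation, *target shift* is the situation where source and target domains share their class distributions but not their class proportions. Redko et al. (2019) proposed to correct it with optimal transport (OT). Their method, JCPOT, gives a common weight to all the points of a source class, and chooses the weights that bring the sources closest to the target. A similar criterion is used in flow cytometry (Freulon et al., 2020), where the proportions themselves are the quantity of interest.

The statistical behavior of such estimators has been studied in several works. Bernton et al. (2019) proved consistency of minimum Wasserstein estimators and a limit law in dimension one. Closest to our setting, Bigot et al. (2022) bounded the excess risk of OT proportion estimators. Without regularization their bound is of order $n^{-2/d}$, which locates the proportions to within $n^{-1/d}$ when the population objective grows quadratically. Lang et al. (2026) found irregular behavior for a different estimator, which has one free weight per source point.

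Weighting by class has an arithmetic side that these works do not address. When the weight of a class is a rational multiple of the weight of a target point, a few source points exactly balance a few target points. Such balanced subsets can make the dual solutions non-unique (Klee and Witzgall, 1968; Staudt et al., 2025), and Ford (2026) bounds this non-uniqueness from above. It could be a harmless degeneracy of a linear program, or it could affect the estimate.

In this paper, we show that it does affect the estimate, for smooth positive class densities on a torus of dimension $d\ge7$ and negligible regularization. At every rational weight, the objective has a corner whose slope jumps by at least a multiple of $n^{-2/d}$. The corners hold the estimate asymptotically in place while the true proportions move across a window of that width, which is much larger than the sampling noise $n^{-1/2}$. We call this *mode locking*, after the analogous phenomenon for commensurate phases (Bak, 1982). To our knowledge, it has not been described for OT estimators.

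Section 2 introduces the setting, Section 3 establishes the corners, and Section 4 states the locking results. All proofs are in the Supplementary Material.

## 2 OPTIMAL TRANSPORT

### 2.1 Basics and Notations

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$, with distance $|x-y|$. For measures of equal mass,
$$W(\alpha,\beta)=\min_{\gamma\in\Pi(\alpha,\beta)}\int|x-y|^2d\gamma=\max_{\phi(x)+\psi(y)\le|x-y|^2}\int\phi\,d\alpha+\int\psi\,d\beta ,$$
where $\Pi(\alpha,\beta)$ is the set of couplings. For discrete measures, the *potentials* $\phi,\psi$ are defined on the atoms. Optimal potentials satisfy $\phi(x)+\psi(y)=|x-y|^2$ on the support of every optimal plan.

If $P$ is a probability measure on a cube of side $\ell$ and $d\ge5$, its empirical measure on $m$ points satisfies (Fournier and Guillin, 2015)
$$\mathbb E\,W(\hat P_m,P)\le A_d\,\ell^2m^{-2/d}.\tag{1}$$

### 2.2 Application to Target Shift

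Let $\Delta_C$ be the probability simplex on $C\ge2$ classes. Write $P_h=\sum_ch_cP_c$, $p_h=\sum_ch_cp_c$ and
$$r=n^{-1/d}.$$
We make two assumptions.

- **(A1)** We have $d\ge7$, and $P_1,\dots,P_C$ have positive, linearly independent $C^\infty$ densities $p_1,\dots,p_C$ on $\mathbb T$.
- **(A2)** Source $k\in\{1,\dots,K\}$ has $m_c^{(k)}=\theta_c^{(k)}n+o(nr^2)$ points from $P_c$, where $\theta^{(k)}_c>0$. The target has $n$ points from $P_\pi$. All points are independent.

Let $\hat P_c^{(k)}$ and $\nu$ be the empirical measures. For fixed $\lambda_k>0$ summing to one, the objective is
$$J(h)=\sum_{k=1}^K\lambda_kW(\mu_h^{(k)},\nu),\qquad \mu^{(k)}_h=\sum_ch_c\hat P_c^{(k)} .$$
We denote by $\hat h$ any estimator with $J(\hat h)\le\min_{\Delta_C}J+o(r^4)$. The entropy of a plan is $O(\log n)$. Hence this definition includes the minimizer of the entropic JCPOT objective when its regularization parameter is $o(r^4/\log n)$.

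For a single source we drop the index $k$ and write $F(h)=W(\mu_h,\nu)$. By duality, the class means of any optimal potential at an interior point $h$ form a subgradient:
$$F(h')\ge F(h)+\Phi\cdot(h'-h),\qquad \Phi_c=\int\phi\,d\hat P_c .\tag{2}$$

## 3 RESONANT PROPORTIONS

A source point of class $c$ weighs $nh_c/m_c$ times as much as a target point. We call an interior point $h^\circ\in\Delta_C$ *resonant* for source $k$ if
$$h^\circ_c/\theta^{(k)}_c\in\mathbb Q\qquad\text{for }c=1,\dots,C-1 .$$
Resonant points are dense. If the $\theta_c^{(k)}$ are rational, they are exactly the interior rational points of the simplex.

When $nh_c/m_c=j/i$, a set of $i$ source points of class $c$ and $j$ target points is balanced. We call such a set a *block*. Our first result shows that the optimal potentials are free to move on linearly many blocks.

**Proposition 1.** *Assume (A1) and (A2) with one source. Let $h^\circ$ be interior and $h,\pi=h^\circ+O(r^2)$. Suppose that $nh_c/m_c=j/i$ for some class $c$ and fixed positive integers $i,j$. For every $\varepsilon>0$ there is $\kappa_1>0$ such that, for large $n$, the following holds with probability at least $1-\varepsilon$.*

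*There are optimal potentials $(\phi,\psi)$ and at least $\kappa_1n$ disjoint blocks such that the potentials remain optimal if, on each block separately, any number in $[-r^2/2,r^2/2]$ is added to $\phi$ and subtracted from $\psi$.*

*The constant $\kappa_1$ depends only on $\varepsilon,i,j,d,p,\theta,h^\circ$.*

By (2), the slope of $F$ then jumps by at least a multiple of $r^2$ at $h$. The difficulty is that the quadratic cost favors passing mass through intermediate points, so that even a tight, isolated block may be used as a relay. We therefore look for blocks surrounded by a dense sphere of other blocks. Like a Faraday cage, the sphere makes the potential almost constant and leads the mass around its center.

## 4 MODE LOCKING UNDER THE TARGET SHIFT

### 4.1 Locking at Every Resonance

We can now state our main result.

**Proposition 2.** *Assume (A1) and (A2), and let $h^\circ$ be resonant for at least one source. There are $\kappa>0$ and deterministic proportions $\pi_n=h^\circ+O(n^{-2/d})$ such that, for every $\varepsilon>0$,*
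$$\sup_{\pi\in\Delta_C:\ |\pi-\pi_n|\le\kappa n^{-2/d}}\ \mathbb P_\pi\big(|\hat h-h^\circ|>\varepsilon n^{-2/d}\big)\longrightarrow0 .$$
*If all sources have the same class counts, then $\kappa$ and $\pi_n$ can be chosen independently of $K$ and $\lambda$.*

The window need not be centered at $h^\circ$, since the estimator may also have a bias of order $r^2$. The locking, however, is not a bias that can be subtracted. If $\Theta_n$ are deterministic, uniformly Lipschitz maps, then $\Theta_n(\hat h)$ is also constant on the window up to $o_P(r^2)$. At one end of any diameter of the window, its error therefore exceeds $\kappa r^2/2$ with probability tending to one.

By the last sentence of the proposition, this lower bound is the same for any fixed number of sources with the same class counts. In contrast, moment estimators such as that of Lipton et al. (2018) have error $O_P(n^{-1/2})$ whenever their moment matrix is invertible.

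### 4.2 Exact Locking at the Source Proportions

When the source and the target have the same size, the simplest resonance is the absence of any reweighting. Fix an interior $\pi^S\in\Delta_C$ and consider the classes
$$P_c^\eta=(1-\eta)P_{\pi^S}+\eta P_c,\qquad 0<\eta\le1 .$$
They satisfy (A1) whenever the $P_c$ do, and they overlap more as $\eta$ decreases.

**Proposition 3.** *Assume (A1). Let the single source consist of $n$ independent labeled points with label law $\pi^S$ and class distributions $P_c^\eta$. Let the target be an independent sample of size $n$ from $\sum_c\pi_cP_c^\eta$. For every $\varepsilon>0$ there is $\eta_0>0$ with the following property.*

*For each fixed $\eta\le\eta_0$, all large $n$, and all $\pi$ with $|\pi-\pi^S|\le n^{-2/d}/\eta$, the vector of source label frequencies is the unique minimizer of $J$ with probability at least $1-\varepsilon$.*

Unregularized OT thus reports exactly no shift, for shifts that a moment test detects with probability tending to one. The lasso has a dead zone of this kind because of its penalty (Knight and Fu, 2000). Here there is no penalty.

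## 5 CONCLUSIONS

For smooth positive classes on a torus of dimension $d\ge7$ and negligible regularization, we showed that the OT estimate of class proportions locks asymptotically onto every resonant vector. Exact equality is proved only in the setting of Proposition 3. The constants given by our proofs are very small, and we make no claim about the size of the effect at practical sample sizes.

In the proof of Proposition 2, only the variance bound (12) needs $d\ge7$ rather than $d\ge5$. A two-sample, weighted version of the sharp bound of Feng (2026) would give $d=5,6$. It also remains open how much regularization removes the locking.

# SUPPLEMENTARY MATERIAL

## A PRELIMINARY ESTIMATES

Unless stated otherwise, there is one source, $h^\circ$ is a fixed interior point, and $h,\pi$ lie within distance $r$ of $h^\circ$. Implied constants may depend on $d,p,\theta,h^\circ$ and on fixed test functions. Plans and potentials are selected measurably. Limits are proved along arbitrary admissible sequences $h,\pi,m$, and so hold uniformly.

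We write $\bar F(h,\pi)=\mathbb E_\pi F(h)$ and $H=\{a\in\mathbb R^C:\sum_c a_c=0\}$. For a pair $(x,y)$, we let $\xi$ be a shortest vector with $y=x+\xi$.

We use the standard linearization of OT (see Ambrosio et al., 2019). For $a\in H$, let $u_{\pi,a}$ be the mean-zero solution of $-\operatorname{div}(p_\pi\nabla u)=p_a$. It is smooth in $x$ and $\pi$. The form
$$G_\pi(a,b)=\int u_{\pi,a}\,p_b=\int\nabla u_{\pi,a}\cdot\nabla u_{\pi,b}\;p_\pi$$
is positive definite on $H$ by (A1). By the continuity equation, the flow of the time-dependent field $\nabla u_{\pi+sa,a}$ carries $P_\pi$ to $P_{\pi+sa}$. In particular, $W(P_h,P_\pi)\lesssim|h-\pi|^2$.

Set
$$\mathcal E=F(h)+W(\nu,P_\pi)+\sum_cW(\hat P_c,P_c).$$
Replacing one point changes each term by $O(1/n)$, so each has variance $O(1/n)$ by the Efron–Stein inequality. Together with (1) and the triangle inequality for $\sqrt W$, this gives
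$$\mathbb E\mathcal E\lesssim r^2,\qquad \mathbb E\mathcal E^2\lesssim r^4 .\tag{3}$$

The next lemma uses the regularization of Lasry and Lions (1986).

**Lemma 1.** *Let $\gamma$ and $(\phi,\psi)$ be optimal for two finitely supported measures of equal mass. There is a function $g$ on $\mathbb T$ with $4$-Lipschitz gradient such that, on the support of $\gamma$,*
$$0\le g(x)-\phi(x)\le|\xi|^2,\quad 0\le-g(y)-\psi(y)\le|\xi|^2,\quad \nabla g(x+\xi/2)=-2\xi .$$
*In particular, $|\nabla g(y)|\le4|\xi|$. Moreover, the function*
$$\omega(z)=\max_x\Big\{|g(x)-g(z)|-\tfrac14|x-z|^2\Big\}$$
*satisfies $\int\omega+\|\nabla g\|_\infty^{d+2}\lesssim\int|\nabla g|^2$.*

*Proof.* Lift everything periodically to $\mathbb R^d$. Extend $\phi$ by $\phi(x)=\min_y\{|x-y|^2-\psi(y)\}$, so that $U=|\cdot|^2-\phi$ is convex. Put
$$g(z)=\max_x\{\phi(x)-2|x-z|^2\}=(U+|\cdot|^2)^*(4z)-2|z|^2 .$$
The conjugate of a $2$-strongly convex function has Hessian between $0$ and $1/2$. Hence $-4\le D^2g\le4$.

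Since $|x'-y|^2\le2|x'-z|^2+2|z-y|^2$ for all $x'$, any atoms $x,y$ satisfy
$$\phi(x)-2|x-z|^2\le g(z)\le2|z-y|^2-\psi(y).$$
For $(x,y)$ in the support of $\gamma$, the two bounds meet at the midpoint, which gives the gradient there. Taking $z=x$ and $z=y$ gives the other inequalities.

Let $x$ attain the maximum in $\omega(z)$, and put $\ell=|x-z|$. The first-order condition gives $|\nabla g(x)|=\ell/2$. Thus $\omega(z)\le3\ell^2$, and $|\nabla g|\ge\ell/4$ on $B(x,\ell/16)$. It follows that $\omega$ is bounded by a multiple of the squared Hardy–Littlewood maximal function of $|\nabla g|$. The $L^2$ maximal inequality then bounds $\int\omega$. Finally, $|\nabla g|\ge\|\nabla g\|_\infty/2$ on a ball of radius $\|\nabla g\|_\infty/8$, which gives the last bound. ∎

Apply the lemma to $(\mu_h,\nu)$. Since $\nabla g$ is Lipschitz,
$$\int|\nabla g|^2\lesssim\int|\nabla g|^2d\nu+W(\nu,P_\pi)\lesssim\mathcal E .$$
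The definition of $\omega$ gives $|\int g\,d(\hat P_c-P_c)|\le\int\omega\,dP_c+\frac14W(\hat P_c,P_c)$, and similarly for $\nu$. Therefore
$$\int\omega+\Big|\Phi_c-\int g\,dP_c\Big|+\Big|\int\psi\,d\nu+\int g\,dP_\pi\Big|\lesssim\mathcal E .\tag{4}$$
Also $\max|\xi|^{d+2}\lesssim\mathcal E$ on the support of $\gamma$, so (3) gives
$$\mathbb E\int|\xi|^3d\gamma\lesssim\mathbb E\,\mathcal E^{1+1/(d+2)}=o(r^2).\tag{5}$$

## B PROOF OF PROPOSITION 1

We exhibit a special local configuration that occurs with positive density. This is a common device for random Euclidean functionals (see Frieze and Pegden, 2017).

In this section, lengths are multiplied by $1/r$ and masses by $n$. A block then has mass $j$ on each side. Let $\delta=1/200$, and let $S$ be a maximal $\delta$-separated subset of the unit sphere. Any two points of $S$ are joined by a chain in $S$ of at most $4/\delta$ steps, each of length at most $3\delta$.

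We will choose constants $R$, $R'$, $N$ in this order. We then choose $\tau\le\delta/4$ with $4\tau^2j(N|S|+1)\le1$. We say that there is a *cage* at $z$ if the sample points in $B(z,2)$ are exactly:

- one *central* block in $B(z,\tau)$;
- $N$ blocks in $B(z+s,\tau)$ for each $s\in S$.

Deleting one cage, without changing the other masses, leaves a balanced configuration. Let $(\phi_0,\psi_0)$ be optimal potentials for it, selected as a function of that configuration alone. Let $g_0,\omega_0$ be given by Lemma 1, and put $\varrho^2=4(R+5)$. The cage is *good* if $\omega_0(z)\le R$ and the remaining source and target mass in $B(z,\varrho)$ is at most $R'$.

**Step 1: some mass stays in each small ball.** Let the cage at $z$ be good, and let $\gamma$ be optimal for the full configuration. Extend $\phi_0$ and $\psi_0$ to the cage by the constants $g_0(z)$ and $-g_0(z)$. Put
$$\bar c(x,y)=|x-y|^2-\phi_0(x)-\psi_0(y).$$
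The cage is balanced, so $\int\bar c\,d\gamma$ is the difference between the optimal costs with and without it. Transporting each block within itself shows that $\int\bar c\,d\gamma\le1$.

We have $\bar c\ge0$ on pairs outside the cage, and $\bar c=|x-y|^2$ on pairs inside it. For a mixed pair whose outside point is $w$, Lemma 1 gives
$$\bar c\ge\big(\tfrac12|w-z|^2-4\big)-\big(\tfrac14|w-z|^2+R\big).$$
This is at least $1$ if $|w-z|\ge\varrho$, and it is always at least $-(R+4)$.

Suppose that, for some $s\in S$, the plan charges no pair inside $B(z+s,\tau)$. Then at least $Nj-R'$ of the source mass of this ball travels along pairs with $\bar c\ge\delta^2/4$. Hence
$$1\ge(Nj-R')\delta^2/4-(R+4)R' .$$
We choose $N$ so large that this is false. For each $s\in S$, the plan then charges a pair $(x_s,y_s)$ inside $B(z+s,\tau)$.

**Step 2: the center is shielded.** Let $(\phi,\psi)$ be any optimal potentials of the full configuration. Then $\phi(x_s)+\psi(y_s)\ge0$. For consecutive points $s,s'$ of a chain,
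$$\phi(x_s)-\phi(x_{s'})\le\phi(x_s)+\psi(y_{s'})\le(3\delta+2\tau)^2\le16\delta^2 .$$
Fix $s_0\in S$ and put $\alpha=\phi(x_{s_0})$. Summing along chains gives, for all $s$,
$$\phi(x_s)\ge\alpha-64\delta,\qquad\psi(y_s)\ge-\alpha-64\delta .$$

Let $x$ be a source point outside the central block, and let $y$ be a target point in it. Then $\ell=|x-z|\ge1-\tau$. Choose $s$ within $\delta$ of the direction of $x-z$. We have $|x-y_s|\le\ell-1+\delta+3\tau$ and $|x-y|\ge\ell-\tau$. Thus $|x-y|-|x-y_s|\ge1-2\delta$, and
$$\phi(x)\le|x-y_s|^2-\psi(y_s)\le|x-y|^2+\alpha-1+68\delta .\tag{6}$$
Symmetrically, for $x$ in the central block and $y$ outside it,
$$\psi(y)\le|x-y|^2-\alpha-1+68\delta .\tag{7}$$

Let $(\phi',\psi')$ be optimal potentials for the central block alone, normalized so that $|\phi'|,|\psi'|\le4\tau^2\le\delta$. For $|t|\le1/2$, replace $(\phi,\psi)$ on this block by
$$(\phi'+\alpha+t,\ \psi'-\alpha-t).$$
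The new pair is feasible by (6) and (7), since $69\delta<1/2$. Its dual value is not smaller, because the old potentials were feasible for the block and the new ones are optimal for it. The new pair is therefore optimal.

We can perform this replacement successively in all of a family of disjoint good cages, with a different $t$ in each. The numbers $\alpha$ do not change in the process, since only central blocks are modified. It remains to count good cages.

**Step 3: there are many good cages.** Put $N'=N|S|+1$. Consider the *reduced sample*, which has $iN'$ fewer source points of class $c$ and $jN'$ fewer target points. After normalization, it is an instance of our model with $h$ changed by $O(N/n)$. By (3) and (4), the spatial average of $\mathbb E\omega_0$ for this sample is bounded, for large $n$, by a constant independent of $N$.

Take a regular grid $\mathcal Z$ with mesh in $[5,6]$, so that $|\mathcal Z|\asymp n$. Translate it so that the average of $\mathbb E\omega_0$ over $\mathcal Z$ satisfies the same bound.

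Let $A_z$ be the event that there is a cage at $z$. Given $A_z$, the other points form a reduced sample conditioned to avoid $B(z,2)$. For large $n$, the probability of this avoidance is bounded below independently of $N$. Markov's inequality therefore gives
$$\frac1{|\mathcal Z|}\sum_{z\in\mathcal Z}\mathbb P(\text{the cage at }z\text{ is not good}\mid A_z)\lesssim\frac1R+\frac{\varrho^d}{R'},$$
with a constant independent of $N$. Choose $R$ and then $R'$ so that the left side is at most $\varepsilon/4$. Then choose $N$ and $\tau$ as above.

By the multinomial formula, $\mathbb P(A_z)\ge p_*>0$ for large $n$, and
$$\mathbb P(A_z\cap A_{z'})=(1+o(1))\,\mathbb P(A_z)\mathbb P(A_{z'})$$
uniformly in $z\ne z'$. Hence $|\mathcal Z|^{-1}\sum_z\mathbf 1_{A_z}/\mathbb P(A_z)\to1$ in probability.

The part of this sum that comes from cages that are not good has mean at most $\varepsilon/4$. It is thus at most $1/2$ with probability at least $1-\varepsilon/2$. For large $n$, there are consequently at least $p_*|\mathcal Z|/3$ good cages with probability at least $1-\varepsilon$. Undoing the scaling proves the proposition. ∎

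## C THE EXPECTED OBJECTIVE

The function $\bar F(h,\pi)$ is convex in $h$ and polynomial in $\pi$. Let $\partial_a$ denote its derivative in $\pi$ in the direction $a\in H$.

**Lemma 2.** *For any selection of optimal plans and potentials,*
$$\partial_a\bar F(h,\pi)=2G_\pi(a,\pi-h)+\mathbb E\int D^2u_{\pi,a}(y)[\xi,\xi]\,d\gamma+o(r^2)|a|,\tag{8}$$
$$\mathbb E\Phi\cdot a=2G_\pi(a,h-\pi)+O(r^2|a|).\tag{9}$$
*If $\pi=h^\circ+O(r^2)$, then for every fixed $M$,*
$$\sup_{|h-h^\circ|\le Mr^2}|F(h)-\bar F(h,\pi)|=o_P(r^4),\tag{10}$$
*and, with $K$ sources,*
$$\hat h-h^\circ=O_P(r^2).\tag{11}$$

*Proof.* We change $\pi$ in two ways, first by moving the target points and then by resampling them.

Write $u=u_{\pi,a}$. Moving the target points along the flow of Section A and keeping the plan gives
$$\bar F(h,\pi+sa)\le\bar F(h,\pi)+2s\,\mathbb E\int\nabla u(y)\cdot\xi\,d\gamma+O(s^2).$$
This holds for both signs of $s$, so $\partial_a\bar F=2\,\mathbb E\int\nabla u(y)\cdot\xi\,d\gamma$. By Taylor's formula,
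$$2\nabla u(y)\cdot\xi=2(u(y)-u(x))+D^2u(y)[\xi,\xi]+O(|a||\xi|^3).$$
Integrating and using (5) proves (8).

Next take $a=e_c-\pi$. Replace each target point, independently with probability $s$, by a fresh point from $P_c$. Keep the potentials at the old points, and give a fresh point $y$ the potential $-g(y)-\omega(y)$. This is feasible, because
$$\phi(x)\le g(x)\le g(y)+\omega(y)+|x-y|^2 .$$
Duality, (3) and (4) give
$$\partial_a\bar F\ge\mathbb E\Big[-\int(g+\omega)\,dP_c-\int\psi\,d\nu\Big]\ge-\mathbb E\Phi\cdot a-O(r^2).$$
The linear form $L(a)=\partial_a\bar F+\mathbb E\Phi\cdot a$ thus satisfies $L(e_c-\pi)\ge-O(r^2)$ for all $c$. Since $\sum_c\pi_cL(e_c-\pi)=0$, we get $|L(a)|\lesssim r^2|a|$ on $H$. The middle term in (8) is $O(r^2|a|)$, so (9) follows.

For (10) we use the Poincaré inequality, as D'Achille et al. (2026) do for matchings. The cost $F(h)$ is Lipschitz in the sample points. Where it is differentiable, its gradient in one point is $\pm2\int\xi\,d\gamma$, the integral being over the pairs that contain this point. Each point has mass $O(1/n)$, so the squared norm of the full gradient is $O(F(h)/n)$. Densities bounded above and below on $\mathbb T$ satisfy a Poincaré inequality, which tensorizes. Hence
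$$\operatorname{Var}F(h)\lesssim r^2/n=r^{d+2}=o(r^8).\tag{12}$$

Consider the convex functions $s\mapsto r^{-4}\big(F(h^\circ+r^2s)-\bar F(h^\circ,\pi)\big)$, $s\in H$. Their means vanish at zero and are locally equi-Lipschitz by (9), so they converge locally uniformly along subsequences. Their variances tend to zero by (12). For random convex functions, pointwise convergence in probability to a deterministic limit is uniform on compact sets (Pollard, 1991). This proves (10).

Finally, let $\bar J(h,\pi)=\mathbb E_\pi J(h)$. Integrating (9) gives
$$\bar J(h,\pi)-\bar J(\pi,\pi)=G_\pi(h-\pi,h-\pi)+O(r^2|h-\pi|).$$
For a large constant $M$, this exceeds $2r^4$ on the sphere $|h-\pi|=Mr^2$. By (10) and convexity, with probability tending to one, $J\ge J(\pi)+r^4$ outside that sphere. This proves (11). ∎

## D THE LOCAL COST

The middle term of (8) has the same order as the corner. We must show that it is asymptotically independent of $h$ and $\pi$ on the window, and we deduce this from a formula for the limit cost.

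For unweighted samples, such formulas are due to Huesmann et al. (2024) and Xu (2026); see also Huesmann and Wachtel (2026). We need weighted classes, so we give a proof. Its first two steps follow the subadditive method of Barthe and Bordenave (2013). The last one is in the spirit of the div–curl lemma of Murat and Tartar.

**Lemma 3.** *There is a continuous function $B$ on $(0,\infty)^C$, homogeneous of degree $1-2/d$ and depending only on $d,\theta,h^\circ$, such that*
$$r^{-2}\bar F(h^\circ,h^\circ)\to\int B(p(x))\,dx$$
*for all $p=(p_1,\dots,p_C)$ satisfying (A1).*

*Proof.* Extend $W$ to measures of unequal mass by adding the constraint $|\phi|,|\psi|\le d/4$ to the dual problem. This changes nothing for equal masses. The extension is nonnegative, sublinear in the pair of measures, and Lipschitz in total variation.

For $f=(f_1,\dots,f_C)\ge0$ and real $n\ge1$, take independent Poisson processes $\Pi_c$ of intensity $n\theta_cf_c$ and $\Pi$ of intensity $n\sum_c h_c^\circ f_c$. For a weight $0\le\chi\le1$, put
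$$V_n(f,\chi)=n^{2/d}\,\mathbb E\,W\Big(\chi\sum_c\frac{h_c^\circ}{\theta_cn}\Pi_c,\ \frac\chi n\Pi\Big).$$
This quantity is sublinear in $\chi$. It is subadditive in $f$, by superposition. Write $\mu=\mu_{h^\circ}$ and take $\pi=h^\circ$. By (A2), our samples can be coupled with the Poisson samples at an expected total variation cost $o(r^2)$. Thus
$$r^{-2}\,\mathbb E\,W(\chi\mu,\chi\nu)=V_n(p,\chi)+o(1).\tag{13}$$

All cubes below have side at most $1/2$. Put $e_n=n^{2/d-1/2}$. If $f_c\le M$ on a cube $Q$ for all $c$, and $\chi\le\mathbf 1_Q$, then
$$V_n(f,\chi)\lesssim M^{1-2/d}|Q|+\sqrt M\,e_n .\tag{14}$$
To see this, write $\chi=\int_0^1\mathbf 1_{\{\chi>t\}}dt$, which reduces the claim to indicators. Rescale each restricted Poisson measure to its expected mass, replacing it by its mean if it is empty. This costs $O(\sqrt{M/n})$ in expected total variation. Then compare each measure with its mean, using (1) and the bound $\mathbb E[N^{-2/d};N\ge1]\le(2/\mathbb EN)^{2/d}$ for Poisson $N$. The source and target means agree, so (14) follows from the triangle inequality.

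**Step 1: constant intensities.** Fix $w\in[0,\infty)^C$, and let $\vartheta(n)=V_n(w,\mathbf 1_{[0,1/2]^d})$. For a cube $Q$ of side $\ell$, equalizing the masses and rescaling space gives
$$V_n(w,\mathbf 1_Q)=(2\ell)^d\vartheta((2\ell)^dn)+O_\ell(e_n).$$
Directly from the definition, $V_n(tw,\chi)=t^{1-2/d}V_{tn}(w,\chi)$. Subadditivity and (14) now give
$$\vartheta(k^dn)\le\vartheta(n)+O(e_n)\qquad(k=2,3),$$
$$\vartheta(tn)\le\vartheta(n)+O\big((t-1)^{1-2/d}+e_n\big)\qquad(1\le t\le2).$$
The errors in the first inequality form a geometric series when it is iterated. The ratios of consecutive integers of the form $2^a3^b$ tend to one. Hence $\limsup\vartheta\le\vartheta(n)+O(e_n)$ for every $n$, and $\vartheta$ converges.

It follows that $V_n(w,\mathbf 1_Q)\to B(w)|Q|$ for a function $B$ that is subadditive, homogeneous of degree $1-2/d$, and $O(|w|^{1-2/d})$. Continuity on the open orthant follows from $B(w')\le B(tw)+B(w'-tw)$ with $t=\min_cw'_c/w_c$.

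**Step 2: weights.** Let $f$ be continuous and positive, and let $\chi$ be Riemann integrable. Partition $\mathbb T$ into small cubes. On each cube, split $f$ and $\chi$ into their infima and a remainder. Step 1 and (14) give
$$\limsup V_n(f,\chi)\le\int\chi B(f).\tag{15}$$
With $\chi=1$, this is the upper bound in the lemma.

Now let $\chi$ be continuous and supported in a cube $Q$ of side $\ell$. Let $w_Q$ be the componentwise maximum of $p$ on $Q$. Then
$$V_n(w_Q,\mathbf 1_Q)\le V_n(p,\chi)+V_n((w_Q-p)\mathbf 1_Q,\chi)+V_n(w_Q,\mathbf 1_Q-\chi).$$
By Step 1, (14) and (15),
$$\liminf V_n(p,\chi)\ge B(w_Q)\int\chi-O(\ell^{1-2/d}|Q|).\tag{16}$$

**Step 3: the displacement averages out.** Let $\gamma$ be optimal for $(\mu,\nu)$, and write $F=F(h^\circ)$. We claim that, for every smooth vector field $v$,
$$\int v(y)\cdot\xi\,d\gamma=o_P(r).\tag{17}$$
Write $v=\nabla u+v_0$ with $\operatorname{div}(p_{h^\circ}v_0)=0$. The gradient contributes $\int u\,d(\nu-\mu)+O(F)=O_P(r^2)$.

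The flow of $v_0$ preserves the target law. Let $F_t$ be the cost after the target has flowed for time $t$. It has the same law as $F$, so $F_t-F=O_P(n^{-1/2})$ uniformly in $t$. On the other hand,
$$F_t-F\le2t\int v_0(y)\cdot\xi\,d\gamma+O(t^2).$$
Taking $t=\pm n^{-1/4}$ shows that the integral is $O_P(n^{-1/4})=o_P(r)$.

**Step 4: localization.** Fix a cube $Q$ of side $\ell$ and center $z$. Let
$$\zeta(x)=\mathbf 1_Q(x)\prod_{l=1}^d\cos\frac{\boldsymbol\pi(x_l-z_l)}{\ell},\qquad\chi=\zeta^2,$$
where $\boldsymbol\pi=3.14\ldots$ Thus $\zeta$ is the first Dirichlet eigenfunction of $Q$. The gradient of $\chi$ is Lipschitz, and $\nabla\chi=\zeta Z$ for a smooth vector field $Z$ on $\mathbb T$. We claim that
$$W(\chi\mu,\chi\nu)\le\int\chi(y)|\xi|^2d\gamma+o_P(r^2).\tag{18}$$

Choose $\rho=1+O_P(n^{-1/2})$ so that $\chi\mu$ and $\rho\chi\nu$ have equal mass. Let $(\phi,\psi,g)$ be given by Lemma 1 for this pair, normalized by $\int\chi g=0$. The cost of this pair is $O_P(r^2)$ by (13) and (14), so $\int\chi|\nabla g|^2d\nu=O_P(r^2)$. The Lipschitz constant of $\zeta\nabla g$ is bounded, so comparing $\nu$ with $P_{h^\circ}$ gives
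$$\int\chi|\nabla g|^2=O_P(r^2).$$
The normalized functions $g$ lie in a compact subset of $C^1(\mathbb T)$. It follows that
$$D_g:=\sup_Q(|g|+|\nabla g|)=o_P(1).$$

The function $\Gamma=\zeta g$ lies in $H^1_0(Q)$ and is orthogonal to $\zeta$. Let $\Lambda_1<\Lambda_2$ be the first two Dirichlet eigenvalues of $Q$. Integration by parts gives
$$\Big(1-\frac{\Lambda_1}{\Lambda_2}\Big)\int|\nabla\Gamma|^2\le\int|\nabla\Gamma|^2-\Lambda_1\int\Gamma^2=\int\chi|\nabla g|^2 .$$
Therefore $\|\Gamma\|_{H^1(\mathbb T)}=O_P(r)$. Also $\operatorname{Lip}\Gamma\lesssim D_g=o_P(1)$.

For $(x,y)$ in the support of $\gamma$, put $\underline\chi=\min(\chi(x),\chi(y))$. Terms with zero weight are omitted below. Feasibility and the inequalities $\phi\le g$, $\psi\le-g$ give
$$\begin{aligned}\chi(x)\phi(x)+\chi(y)\psi(y)&\le\underline\chi|\xi|^2+(\chi(x)-\underline\chi)g(x)-(\chi(y)-\underline\chi)g(y)\\&\le\chi(y)|\xi|^2-\Gamma(y)Z(y)\cdot\xi+O\big((D_g+|\xi|)|\xi|^2\big).\end{aligned}$$
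The left side integrates to $W(\chi\mu,\chi\nu)+O_P(n^{-1/2})$. The last term integrates to $o_P(r^2)$, by (5).

For the middle term, let $\Gamma_L$ be the Fourier series of $\Gamma$ truncated at a fixed frequency $L$. It has finitely many coefficients, each $O_P(r)$. Its contribution is therefore $o_P(r^2)$ by (17). For the remainder,
$$\|\Gamma-\Gamma_L\|_{L^2(\nu)}\lesssim L^{-1}\|\Gamma\|_{H^1}+\operatorname{Lip}(\Gamma-\Gamma_L)\sqrt{W(\nu,P_{h^\circ})}=L^{-1}O_P(r)+o_P(r).$$
By the Cauchy–Schwarz inequality, its contribution is $L^{-1}O_P(r^2)+o_P(r^2)$, where the $O_P$ term does not depend on $L$. Letting $L\to\infty$ proves (18).

Finally, take $2/\ell$ to be an integer, and let the centers of the cubes range over the grid of mesh $\ell/2$. Then $\sum_Q\chi_Q=1$ and $\sum_Q|Q|=2^d$. Summing (18) gives
$$\sum_QW(\chi_Q\mu,\chi_Q\nu)\le F+o_P(r^2).$$
All these costs have variance $O(1/n)=o(r^4)$, so their means satisfy the same inequality up to $o(r^2)$. Apply (13) and (16), and let $\ell\to0$. This gives the lower bound. ∎

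**Lemma 4.** *If $h,\pi=h^\circ+O(r^2)$, then for every smooth vector field $v$,*
$$r^{-2}\,\mathbb E\int Dv(y)[\xi,\xi]\,d\gamma\to\frac1d\int B(p)\operatorname{div}v .$$

*Proof.* By (8) and (9), $\bar F(h,\pi)=\bar F(h^\circ,h^\circ)+O(r^4)$. Thus Lemma 3 also holds at $(h,\pi)$.

For small fixed $t$, apply the diffeomorphism $T=\mathrm{id}+tv$ to both samples. The new class densities satisfy (A1). By the homogeneity of $B$, the new expected cost divided by $r^2$ tends to
$$\int B(p)(\det DT)^{2/d}=\int B(p)+\frac{2t}d\int B(p)\operatorname{div}v+O(t^2).$$
The image of $\gamma$ is an admissible plan, so the new cost is at most
$$F(h)+2t\int Dv(y)[\xi,\xi]\,d\gamma+O\Big(t^2F(h)+\int|\xi|^3d\gamma\Big).$$
Take expectations, divide by $r^2$, and let $n\to\infty$ using (5). Then let $t\to0$ from each side. ∎

## E PROOF OF PROPOSITION 2

Let $h^\circ$ be resonant for source $k$, and put $q_c=h_c^\circ/\theta_c^{(k)}$. Define $h_n\in\Delta_C$ by $h_{n,c}=q_cm_c^{(k)}/n$ for $c<C$. By (A2), $h_n=h^\circ+o(r^2)$.

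**The corner.** For each $c<C$, apply Proposition 1 to source $k$, with $h=\pi=h_n$ and $\varepsilon=1/2$. With probability at least $1/2$, there is an optimal potential such that both $\Phi\pm\kappa_2r^2e_c$ are subgradients at $h_n$. Here $\kappa_2>0$ is a constant. On the complementary event, select any optimal potential. Taking expectations in (2) gives
$$\bar F(h,h_n)-\bar F(h_n,h_n)\ge\mathbb E\Phi\cdot(h-h_n)+\tfrac12\kappa_2r^2|h_c-h_{n,c}| .$$
Average over $c<C$, noting that $\sum_{c<C}|a_c|$ is a norm on $H$. Then add the expected subgradient inequalities of the other sources. We obtain $\kappa_0>0$ and $b_n\in H$ such that, for all $h\in\Delta_C$,
$$\bar J(h,h_n)-\bar J(h_n,h_n)\ge b_n\cdot(h-h_n)+\kappa_0r^2|h-h_n| .\tag{19}$$
By (9), $b_n=O(r^2)$.

**The effect of the true proportions.** Write $G=G_{h^\circ}$. By (8) and Lemma 4, there is a linear form $\sigma$ on $H$ such that
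$$\partial_a\bar J(h,\pi)=2G(a,\pi-h)+r^2\sigma(a)+o(r^2)|a| ,$$
uniformly over $h,\pi$ within any fixed multiple of $r^2$ of $h^\circ$. Integrate in the second variable from $h_n$ to $\pi$, once at $h$ and once at $h_n$, and subtract. The terms containing $\sigma$ cancel, and
$$\bar J(h,\pi)-\bar J(h_n,\pi)=\bar J(h,h_n)-\bar J(h_n,h_n)-2G(h-h_n,\pi-h_n)+o(r^4).\tag{20}$$

**Conclusion.** Define $\pi_n$ by $2G(a,\pi_n-h_n)=b_n\cdot a$ for all $a\in H$. Then $\pi_n=h^\circ+O(r^2)$. Put $\kappa=\kappa_0/(4\|G\|)$, and take any sequence $\pi$ with $|\pi-\pi_n|\le\kappa r^2$. By (19), (20) and (10), for every fixed $M$,
$$J(h)-J(h_n)\ge\tfrac12\kappa_0r^2|h-h_n|-o_P(r^4)$$
uniformly on $|h-h^\circ|\le Mr^2$. By (11), we may substitute $h=\hat h$. The left side is then at most $o(r^4)$, so $|\hat h-h_n|=o_P(r^2)$. The sequence $\pi$ was arbitrary, which gives the uniform statement.

If all sources have the same class counts, then $\bar J=\bar F$. In that case (19) holds with the values of $\kappa_0$ and $b_n$ for one source, whatever $K$ and $\lambda$ are. ∎

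## F PROOF OF PROPOSITION 3

We generate each source point in three steps. First draw a hidden label from $\pi^S$. Then draw the point from the corresponding $P_c$. Finally, let the observed label be the hidden one with probability $\eta$, and an independent draw from $\pi^S$ otherwise. The points with their observed labels have the required law.

The target law is $P_{\pi'}$, where $\pi'=\pi^S+\eta(\pi-\pi^S)$. In particular, $|\pi'-\pi^S|\le r^2$.

Condition on the hidden class counts $m_c$. With probability tending to one, $|m_c-n\pi_c^S|\le n^{2/3}=o(nr^2)$ for all $c$. The model with hidden labels then satisfies (A2) with $\theta=h^\circ=\pi^S$. At $h=m/n$, every source point has mass $1/n$.

Apply Proposition 1 with $i=j=1$ and $\varepsilon/2$. With probability at least $1-\varepsilon/2-o(1)$, it provides optimal potentials and $\kappa_1n$ blocks, each consisting of one source point and one target point. Select them without looking at the observed labels, and normalize so that $\sum_x\phi(x)=0$ over the source points. Then $|\phi|\le d/4$.

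Let $F$ and $\Phi$ refer to the hidden labels. By (9) and (10), with probability tending to one, $F(h')-F(h)\lesssim r^4$ for all $|h'-h|=r^2$. Together with (2) and $\sum_ch_c\Phi_c=0$, this gives $\max_c|\Phi_c|\le Ar^2$. Neither $A$ nor $\kappa_1$ depends on $\eta$.

Now draw the observed labels, with $\eta\le1/2$. Conditionally on the points and the hidden labels, the variable
$$\frac1n\sum_x\phi(x)\,\mathbf 1\{x\text{ has observed label }c\}$$
has mean $\eta h_c\Phi_c$ and variance $O(1/n)=o(r^4)$. Outside an event of vanishing probability, each observed class $c$ therefore has the following properties:

- the mean of $\phi$ over the class is at most $2\eta Ar^2$ in absolute value;
- the class has at most $2\pi_c^Sn$ points;
- it contains the source points of at least $\kappa_1\pi_c^Sn/4$ blocks.

By shifting the potentials on these blocks, we can change the observed class means independently, each by any amount in $[-\kappa_1r^2/16,\kappa_1r^2/16]$.

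At the observed label frequencies, every source point again has mass $1/n$. The transport problem is the same as before, so all the shifted potentials are optimal for it. Choose $\eta_0\le1/2$ with $2\eta_0A<\kappa_1/16$. By (2), every vector in a neighborhood of zero is then a subgradient of $J$ at the observed frequencies. These frequencies are therefore the unique minimizer of $J$. ∎
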